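# The Price of Width for Non-Linear Learning in the Strong ε-Contamination Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error of robustly learning a layer of $K$ neurons grows with $K$. Clean samples satisfy
$$\mathbf y=\sigma(W\mathbf x+\mathbf b)+\boldsymbol\xi,$$
with Gaussian covariates and Gaussian noise of variance $\nu^2$, and an adversary replaces an $\epsilon$-fraction of them. With unbounded computation, total variation error $O(\epsilon)$ is attainable for every $K$. For linear $\sigma$, polynomial time attains $\widetilde O(\epsilon)$.

We show that for non-linear layers, efficiency costs a factor $\sqrt K$. We give a polynomial-time algorithm with error $\widetilde O(\epsilon\sqrt K)$ for well-conditioned layers with unknown bounded monotone activations. We prove that statistical query algorithms of polynomial complexity cannot improve the exponent $1/2$, even for sigmoid or ReLU layers. For threshold neurons with $\nu^{-2}=2r\log K$, we determine the exponent for every $r>0$. It equals $\frac12-r$ for $r\le\frac14$, equals $(1-\sqrt r)^2$ for $\frac14\le r\le1$, and vanishes for $r\ge1$.

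## 1 Introduction

Efficient robust estimators with dimension-free error are known for Gaussians [DKK+16], halfspaces [DKS18] and single neurons [DCB26]. In the supervised problems, the dimension in question is that of the input. This paper concerns the dimension of the output.

**Definition 1 (Strong $\epsilon$-Contamination).** Let $0<\epsilon<1/2$. An adversary sees $N$ independent clean samples and overwrites at most $\epsilon N$ of them. The learner receives the result. We write $\mathrm P$ for the untouched indices and $\mathrm Q$ for the others.

Rathnashyam and Gittens [RG24] analyze iterative thresholding in this model for one non-linear neuron and for $K$ linear ones. Their linear bound grows with $K$.

**Theorem 2 (Theorem 7 in [RG24], abridged).** Let $\mathbf y=W^*\mathbf x+\boldsymbol\xi\in\mathbb R^K$, with isotropic sub-Gaussian $\mathbf x$ and corrupted covariates bounded by $B$. For sufficiently small $\epsilon$, thresholded gradient descent reaches Frobenius error $O(\nu\epsilon\sqrt{KB\log(1/\epsilon)})$.

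For Gaussian covariates the factor $\sqrt K$ can be avoided. The pair $(\mathbf x,\mathbf y)$ is then jointly Gaussian, so [DKK+16] learns its law to total variation $\widetilde O(\epsilon)$. We ask what happens when the two settings of [RG24] are combined.

> Can a layer of $K$ non-linear neurons be learned robustly and efficiently, with an error that does not grow with $K$?

**Definition 3 (Layer).** A *layer* is a map $f^*(\mathbf x)=(s_k(\mathbf u_k\cdot\mathbf x))_{k\in[K]}$, where the $\mathbf u_k\in\mathbb R^d$ are unit vectors and the *profiles* $s_k$ are nondecreasing. It is *bounded* if its values lie in $[0,1]$, and is a *threshold layer* if they lie in $\{0,1\}$. It is *$\kappa$-conditioned* if $\sum_k\mathbf u_k\mathbf u_k^\top\preceq\kappa I$, where $1\le\kappa\le K$. A clean sample is
$$\mathbf x\sim\mathcal N(0,I_d),\qquad \mathbf y=f^*(\mathbf x)+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\nu^2I_K),$$
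with $\boldsymbol\xi$ independent of $\mathbf x$ and $\nu\le1$. The error of a predictor $f$ is
$$\operatorname{err}(f)=\mathbf E\min\{\|f(\mathbf x)-f^*(\mathbf x)\|_2,\,1\}.$$

A profile absorbs the activation, the bias and the norm of the weight vector. Random directions in dimension $d\ge K$ have $\kappa=O(1)$ with high probability.

When $\nu=1$, the error is within constant factors of the total variation distance between the two laws of $(\mathbf x,\mathbf y)$. Between threshold layers, it is the probability that at least one output is wrong.

### 1.1 Contributions

For statistical query (SQ) algorithms the answer to our question is no, and the loss is the same $\sqrt K$ that appears in Theorem 2. Table 1 summarizes the bounds.

**Table 1.** Dependence of the error on the number of outputs. Our rows assume $\kappa=O(1)$ and $\nu=1$, and $\delta>0$ is any constant.

| Reference | Neurons | Error | Method |
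|---|---|---|---|
| [RG24] | Linear | $\widetilde O(\epsilon\sqrt{KB})$ | Thresholding |
| [DKK+16] | Linear | $\widetilde O(\epsilon)$ | Polynomial time |
| [DCB26], on each output | Smooth, unit weights | $O(\sqrt{\epsilon K})$ | Polynomial time |
| [DKS18], on each output | Threshold, $\nu=0$ | $O(\epsilon K)$ | Polynomial time |
| Proposition 5 | Bounded monotone | $O(\epsilon)$ | Exponential time |
| Theorem 7, Corollary 8 | Bounded monotone, ReLU | $\widetilde O(\epsilon\sqrt K)$ | Polynomial time |
| Theorem 10 | Sigmoid, ReLU | $\widetilde\Omega(\min\{1,\epsilon K^{1/2-\delta}\})$ | SQ lower bound |

Thus a corruption rate of $K^{-1/2+\delta}$, which is statistically harmless, forces constant error on efficient SQ learners of sigmoid layers.

The gap depends on the noise level. For threshold layers with $\nu^{-2}=2r\log K$, Theorems 9 and 10 give matching bounds $\epsilon K^{\lambda(r)\pm o(1)}$, where
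$$\lambda(r)=\begin{cases}\frac12-r,&0<r\le\frac14,\\ (1-\sqrt r)^2,&\frac14\le r\le1,\\ 0,&r\ge1.\end{cases}$$
To our knowledge, both the upper and the lower bounds are new.

**Paper Outline.** Section 2 fixes notation and reviews earlier work. Section 3 gives the algorithm, the theorems and proof sketches. Appendices A and B contain the full proofs, and Appendices C and D contain supporting lemmas.

## 2 Preliminaries

### 2.1 Mathematical Notation and Background

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Unmarked vector norms are Euclidean, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We set $\ell=\log(2K/\epsilon)$, and tildes hide powers of $\ell$.

**Probability.** The standard normal density is $\varphi$, and its upper tail is $\bar\Phi$. For a bounded layer let $\mu_k=\int\varphi\,ds_k\in[0,\frac12]$. Gaussian integration by parts gives the *Chow vector* $\mathbf E[f_k^*(\mathbf x)\mathbf x]=\mu_k\mathbf u_k$.

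**Computation.** The learner knows $\epsilon$, $\nu$ and $\kappa$, but not the profiles. We treat convex programs and bivariate Gaussian integrals as solved exactly. Inverse-polynomial accuracy changes only constants.

**Definition 4 (SQ Algorithm).** An SQ algorithm of *complexity* $q$ makes at most $q$ adaptive queries $F:\mathbb R^d\times\mathbb R^K\to[-1,1]$. Each answer is within $1/q$ of $\mathbf E_{\mathcal D}F$, where $\mathcal D$ is a fixed law within total variation $\epsilon$ of the clean one.

By coupling, a strong adversary with budget $2\epsilon$ can turn a large clean sample into a sample from $\mathcal D$ with high probability.

### 2.2 Related Work

Das, Chatterjee and Batra [DCB26] learn one smooth neuron to error $O(\nu\sqrt\epsilon)$ under strong contamination. Wang et al. [WZDD25] handle unknown monotone activations under label noise, within a constant factor of the optimal squared loss. In our model that loss includes the noise variance.

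If every neuron could be learned to $L_2$ error $\widetilde O(\epsilon)$, summing squares would give $\widetilde O(\epsilon\sqrt K)$. This is impossible for steep or rarely firing neurons. An adversary can erase a region of mass $\epsilon$ from any one output, which costs $\sqrt\epsilon$ in $L_2$. Our algorithm therefore treats the outputs jointly.

Robust learning through Chow vectors is due to Diakonikolas, Kane and Stewart [DKS18]. Our reweighting program adapts those of [ABL17] and [DKK+16] to a block norm. The added ingredient is a bound on how much the errors of different neurons overlap.

Our lower bound uses the moment-matching method of [DKS17]. Diakonikolas, Ren and Zarifis [DRZ24] hide a single biased halfspace by one-sided label changes, and our construction for one neuron is of that kind. We show that Gaussian noise lets the adversary hide $K$ neurons at roughly the cost of erasing $\sqrt K$ of them.

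The two regimes of $\lambda(r)$ and the use of tail counts come from sparse normal mixture detection [Ing97, DJ04]. There the boundary is statistical, while here it is computational.

## 3 Robust Learning of a Layer

### 3.1 Warm-up: Unbounded Computation

A standard minimum distance estimator shows that width has no statistical cost.

**Proposition 5.** Let $\nu>0$. From $\operatorname{poly}(d,K,1/\epsilon,1/\nu)$ corrupted samples of any bounded layer, an exponential-time estimator achieves $\operatorname{err}\le21\epsilon$ with probability $0.99$.

The proof is in Appendix A.4.

### 3.2 Scores and the Algorithm

Let $\mathcal Y$ be $[0,1]$ or $\{0,1\}$. A *score* $R(y,a)$ estimates the error of a prediction $a\in\mathcal Y$ from one noisy label. We need the following property.

**Property 6.** There are $M\in[1,K]$ and $v\in[0,M]$ such that, for all $a,a^*\in\mathcal Y$ and $y\sim\mathcal N(a^*,\nu^2)$, the variable $\zeta=R(y,a)-(a^*-a)$ satisfies
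$$\mathbf E\zeta=0,\qquad|\mathbf E\zeta^2-v|\le M|a^*-a|,\qquad\mathbf E|\zeta|^j\le\tfrac{j!}2M^{j-2}\,\mathbf E\zeta^2\quad(j\ge2).$$

We use two scores.

- The *residual score* is $R=y-a$, on $\mathcal Y=[0,1]$. It satisfies Property 6 with $v=\nu^2$ and $M=1$.
- The *tail score* at level $t$ is defined on $\mathcal Y=\{0,1\}$. With $\pi_0=\bar\Phi(t)$ and $\pi_1=\bar\Phi(t-1/\nu)$, it is
$$R(y,a)=(1-2a)\,\frac{\mathbf 1\{(1-2a)(y-a)>\nu t\}-\pi_0}{\pi_1-\pi_0}.$$

Split $\mathbb R$ into $J=\lceil K/\epsilon\rceil$ intervals $I_j$ of equal Gaussian mass. Let $\mathcal S$ be the set of nondecreasing $\mathcal Y$-valued functions that are constant on each $I_j$.

We estimate moments $(\mathbf E f_k^*\psi_k)_{k\in[K]}$ for two kinds of features, whose coordinates are grouped into *blocks*.

- *Linear features* are $\psi_k(\mathbf x)=\mathbf x$, with one block per output.
- *Slab features* along vectors $\mathbf u'_k$ are $\psi_k(\mathbf x)=(\mathbf 1\{\mathbf u'_k\cdot\mathbf x\in I_j\})_{j\in[J]}$, with one block per coordinate.

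Let $\mathcal M$ be the set of positive semidefinite matrices whose diagonal blocks each have trace at most $1$.

**Algorithm 1: Moments$(f,\psi)$**

1. Form $Z_i=\big(R(y_{ik},f_k(\mathbf x_i))\,\psi_k(\mathbf x_i)\big)_{k\in[K]}$ and the block-diagonal matrix $\Sigma_0=v\cdot\operatorname{diag}(\mathbf E\psi_k\psi_k^\top)_{k\in[K]}$.
2. Among $\mathbf p\in[0,1]^N$ with $\sum_ip_i\ge(1-\epsilon)N$, minimize
$$\max_{X\in\mathcal M}\Big\langle X,\ \frac1N\sum_ip_iZ_iZ_i^\top-\Sigma_0\Big\rangle .$$
3. Return $\frac1N\sum_ip_iZ_i+(\mathbf Ef_k\psi_k)_{k\in[K]}$.

**Algorithm 2: Learning a Layer**

Start from $f=0$ and repeat the following $\lceil\log_2(2K/\epsilon)\rceil$ times.

1. Compute $(\mathbf m_k)_k=\text{Moments}(f,\text{linear features})$.
2. Minimize $\sum_k\big\|\mathbf m_k-\|\mathbf m_k\|\mathbf w_k\big\|$ subject to $\|\mathbf w_k\|\le1$ and $\sum_k\mathbf w_k\mathbf w_k^\top\preceq\kappa I$. Set $\mathbf u'_k=\mathbf w_k/\|\mathbf w_k\|$ if $\|\mathbf w_k\|\ge\frac12$, and $\mathbf u_k'=0$ otherwise.
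3. Compute $(c_{kj})_{k,j}=\text{Moments}(f,\text{slab features along }\mathbf u'_k)$.
4. Choose $s'_k\in\mathcal S$ minimizing $\sum_j\big|c_{kj}-\mathbf E[s'_k(\mathbf u'_k\cdot\mathbf x)\mathbf 1\{\mathbf u'_k\cdot\mathbf x\in I_j\}]\big|$.
5. Replace $f$ by $(s'_k(\mathbf u'_k\cdot\mathbf x))_{k\in[K]}$.

**Runtime.** Step 2 of each algorithm is a semidefinite program. Step 4 is a linear program, or a search over $J+1$ functions when $\mathcal Y=\{0,1\}$. The total time is polynomial in $N$, $d$, $K$ and $1/\epsilon$.

### 3.3 Learning Sigmoidal and ReLU Layers

**Theorem 7.** Let $f^*$ be a bounded $\kappa$-conditioned layer. Given $N=\operatorname{poly}(d,K,1/\epsilon)$ corrupted samples, Algorithm 2 with the residual score returns, with probability $0.99$, a predictor with
$$\operatorname{err}(f)\lesssim\epsilon\,(\nu\sqrt K+\kappa)\,\ell^5 .$$

The theorem needs no bound on the corrupted covariates, the weights, the biases or the slopes of the activations.

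**Proof sketch.** Suppose the $L_1$ errors of the outputs sum to $\mathcal E$. By the conditioning assumption, these errors rarely occur at the same inputs. Up to logarithms, they perturb the second moments tested in Algorithm 1 by at most $\kappa\mathcal E+\mathcal E^2$. The moments are then estimated with total error about
$$\epsilon(\nu\sqrt K+1)+\sqrt{\epsilon(\kappa\mathcal E+\mathcal E^2)}.$$
The $L_1$ error of the next iterate is linear in the error of these moments. So $\mathcal E$ decreases geometrically to the stated level. The full proof is in Appendix A.

**Corollary 8.** Let $f_k^*=\mathrm{ReLU}(\mathbf w_k\cdot\mathbf x+b_k)$ form a $\kappa$-conditioned layer with $\|\mathbf w_k\|\le1$ and $b_k\le1$. Then error $O(\epsilon(\nu\sqrt K+\kappa)\ell^6)$ is attainable in polynomial time with probability $0.98$.

### 3.4 Learning Threshold Layers

When the noise is small, a large residual is strong evidence of a mistake. Counting such residuals improves the exponent.

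**Theorem 9.** Fix $r>0$ and let $K$ be sufficiently large. Let $f^*$ be a $\kappa$-conditioned threshold layer with $\nu^{-2}=2r\log K$. Run Algorithm 2 on $\operatorname{poly}(d,K,1/\epsilon)$ corrupted samples, using the tail score at level $t=\min\{2/\nu,\sqrt{2\log K}\}$. With probability $0.99$,
$$\Pr[f(\mathbf x)\ne f^*(\mathbf x)]\lesssim\epsilon\,(K^{\lambda(r)}+\kappa)\,\ell^6 .$$

Corollary 8 and Theorem 9 are proved in Appendix A.3.

### 3.5 Matching Lower Bounds

**Theorem 10.** Fix $\delta\in(0,1)$, $C_0\ge1$ and one of the following settings:

- **(a)** threshold layers with $\nu^{-2}=2r\log K$ for a fixed $r\in(0,1)$, and $\lambda=\lambda(r)$;
- **(b)** logistic sigmoid layers with $\nu=1$, and $\lambda=\frac12$;
- **(c)** ReLU layers with $\|\mathbf w_k\|=\frac12$, $b_k\le0$ and $\nu=1$, and $\lambda=\frac12$.

Let $K$ be sufficiently large, $d\ge K$, $\epsilon\ge K^{-C_0}$ and $m=\lfloor\delta\log K/(3\log\log K)\rfloor$. For every SQ algorithm of complexity $d^{m/20}$, there are a $9$-conditioned layer, a corruption of the labels alone, and valid answers for which the output $f$ satisfies
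$$\mathbf E\operatorname{err}(f)\ge c\,\min\{1,\epsilon K^{\lambda-\delta}\}.$$
Here $c>0$ is an absolute constant in (a) and (b), and $c\gtrsim(C_0\log K)^{-1/2}$ in (c). The predictor $f$ may be arbitrary.

**Proof sketch.** Take $\nu=1$ and let each neuron fire with probability $1/K$, so that a constant fraction of inputs fire some neuron. The adversary adds spurious firings at rate $K^{-1+\delta/2}$, placed so that low-degree moments carry no information about the weights. Given $\mathbf x$, a true firing shifts a label by a constant. A spurious one is a rare mixture component, with $\chi^2$-divergence about $K^{-2+\delta}$. These divergences add over the outputs, so the total variation cost is about $K^{-1/2+\delta/2}$. The full proof is in Appendix B.

The hard layers have biases, which the model of [RG24] does not. In (a) and (b) they can be removed. Replace $\mathbf x$ by $\pm(\mathbf x,1)$ with a uniform sign, and replace $\mathbf y$ by $\mathbf 1-\mathbf y$ when the sign is negative. Since $\sigma(-z)=1-\sigma(z)$, the result is a bias-free layer with isotropic sub-Gaussian covariates. A learner for it gives a learner for the original layer with at most twice the error.

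## 4 Discussion

For well-conditioned layers, the power of $K$ needs both non-linearity and label noise. Linear layers avoid it by [DKK+16], and noiseless layers avoid it by Theorem 7.

Three limitations remain. The lower bound is proved only for SQ algorithms. The upper bounds assume Gaussian covariates. They also match the lower bound only when $\kappa\le K^{\lambda+o(1)}$, which for sigmoid and ReLU layers allows $\kappa$ up to $\sqrt K$. We do not know the right exponent for layers with more strongly aligned neurons.

## A Proofs of the Upper Bounds

**Notation.** A *state* is a predictor $f=(\hat s_k(\hat{\mathbf u}_k\cdot\mathbf x))_k$ in which $\hat s_k\in\mathcal S$, each $\hat{\mathbf u}_k$ is a unit vector or zero, and $\sum_k\hat{\mathbf u}_k\hat{\mathbf u}_k^\top\preceq4\kappa I$. Every iterate of Algorithm 2 is a state. Put
$$\Delta=f^*-f,\qquad\delta_k=\|\hat{\mathbf u}_k-\mathbf u_k\|,\qquad\mathcal E=\sum_k\big(\mathbf E|\Delta_k|+\mu_k\delta_k\big),\qquad\Lambda=\sqrt{Kv}+M+\kappa .$$
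Let $L=C\sqrt\ell$ for a large constant $C$.

**Proposition 11.** Suppose Algorithm 2 uses one of the two scores, and that score satisfies Property 6. With $N=\operatorname{poly}(d,K,1/\epsilon)$, its output has $\operatorname{err}(f)\lesssim\epsilon\Lambda\ell^5$ with probability $0.99$.

### A.1 Accuracy of Algorithm 1

**Lemma 12 (Overlap).** Every state satisfies $\mathbf E\|\Delta(\mathbf x)\|_1^2\lesssim\ell^2\mathcal E^2+\kappa\ell\mathcal E+\epsilon$.

**Proof.** We construct $B_k,B_k':\mathbb R\to[0,1]$ such that, outside a rare event,
$$|\Delta_k(\mathbf x)|\le B_k(\mathbf u_k\cdot\mathbf x)+B'_k(\hat{\mathbf u}_k\cdot\mathbf x).\tag{1}$$
Below, $B_k$ and $B'_k$ are always evaluated at these arguments.

If $\delta_k\ge L^{-2}$, take $B_k=|s_k-s_k(0)|$ and $B'_k=|\hat s_k-s_k(0)|$. Then (1) always holds. Lemma 15(i) gives $\mathbf EB_k\le2\mu_k\le2L^2\mu_k\delta_k$, and the triangle inequality gives $\mathbf EB'_k\le\mathbf E|\Delta_k|+\mathbf EB_k$.

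If $\delta_k<L^{-2}$, take $B_k(z)=s_k(z+L\delta_k)-s_k(z-L\delta_k)$ and $B'_k=|s_k-\hat s_k|$. By monotonicity, (1) holds unless $|(\hat{\mathbf u}_k-\mathbf u_k)\cdot\mathbf x|>L\delta_k$, which has probability at most $2e^{-L^2/2}$. Lemma 15 gives
$$\mathbf EB_k\le6L\mu_k\delta_k+e^{-L^2/8},\qquad\mathbf EB'_k\le\mathbf E|\Delta_k|+2\mu_k\delta_k .$$

Hence $\sum_k(\mathbf EB_k+\mathbf EB'_k)\lesssim\ell\mathcal E+\epsilon/K$. Apply Lemma 16 to $\sum_kB_k$ with $\kappa$, and to $\sum_kB'_k$ with $4\kappa$. The event that (1) fails for some $k$ contributes at most $2K^3e^{-L^2/2}\le\epsilon$. ∎

Set $V=C_1\ell^5(\epsilon\Lambda^2+\Lambda\mathcal E+\mathcal E^2)$ for a large constant $C_1$. Note that $V\ge\epsilon$. Let $Z$ be the vector that Algorithm 1 forms from a clean sample.

**Lemma 13.** For every state, either kind of features, and every $X\in\mathcal M$,
$$\big|\mathbf EZ^\top XZ-\langle X,\Sigma_0\rangle\big|\le V,\qquad\mathbf E\,(Z^\top XZ-V/\epsilon)_+\le V .$$

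**Proof.** Write $X=G^\top G$. Let $G_k$ consist of the columns of $G$ belonging to output $k$, and put $\mathbf g_k=G_k\psi_k(\mathbf x)$. For slab features, $\|\mathbf g_k\|\le1$. For linear features, $\|G_k\|_F\le1$, so Gaussian concentration gives $\Pr[\|\mathbf g_k\|>L]\le e^{-(L-1)^2/2}$.

Let $\Omega=\{\max_k\|\mathbf g_k\|\le L\}$. All integrands below have second moments at most $(2K)^{O(1)}$, whatever $d$ is. By Cauchy–Schwarz, the complement of $\Omega$ contributes at most $\epsilon$ to their expectations.

Decompose
$$GZ=\sum_k\Delta_k\mathbf g_k+\sum_k\zeta_k\mathbf g_k .$$
Given $\mathbf x$, the $\zeta_k$ are independent and centered. Therefore
$$\mathbf E\|GZ\|^2-\langle X,\Sigma_0\rangle=\mathbf E\Big\|\sum_k\Delta_k\mathbf g_k\Big\|^2+\sum_k\mathbf E\Big[\big(\mathbf E[\zeta_k^2\mid\mathbf x]-v\big)\|\mathbf g_k\|^2\Big].$$
By Property 6, its absolute value is at most $L^2\mathbf E\|\Delta\|_1^2+L^2M\mathcal E+O(\epsilon)$. Lemma 12 gives the first claim.

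For the second claim, fix $\mathbf x\in\Omega$ and put $b=L(\Lambda+\|\Delta\|_1)\le4KL$. The first sum in the decomposition has norm at most $b$. The second satisfies Lemma 18 with $B^2=L^2(Kv+M\|\Delta\|_1)\le b^2$ and $H=LM\le b$. Thus
$$\Pr[\|GZ\|\ge tb\mid\mathbf x]\le2e^{-t/8}\qquad(t\ge2).$$
Integrating gives $\mathbf E[(\|GZ\|^2-t_0^2b^2)_+\mid\mathbf x]\le\epsilon$ for some $t_0=O(\ell)$. Also $t_0^2b^2\le V/\epsilon+O(\ell^3)\|\Delta\|_1^2$. Take expectations and apply Lemma 12. ∎

**Lemma 14.** With probability $0.99$, the following holds for all states and all features simultaneously. The Euclidean errors of the blocks returned by Algorithm 1, as estimates of $(\mathbf Ef^*_k\psi_k)_k$, sum to at most $\eta=7\sqrt{\epsilon V}$.

**Proof.** Call a vector $\mathbf a$ *admissible* if each of its blocks has norm at most $1$. Then $\mathbf a\mathbf a^\top\in\mathcal M$.

Consider the functions $\mathbf a\cdot Z$ and $(Z^\top XZ-\tau)_+$ of $(\mathbf x,\mathbf y)$, over all states, features, admissible $\mathbf a$, $X\in\mathcal M$ and $\tau\ge0$. They are computed from polynomially many parameters by polynomially many arithmetic operations and comparisons. They have envelope $\operatorname{poly}(K,J)(1+\|\mathbf x\|^2)(1+\|\mathbf y\|^2)$. By Lemma 19 and Markov's inequality, with probability $0.99$ all their averages over the original sample are within $\epsilon$ of their means. Assume this event, and let $Z_i^\circ$ be the vectors formed from the original sample.

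The weights $\mathbf 1_{\mathrm P}$ are feasible, and by Lemma 13 their objective is at most $2V$. So the same bound holds for the minimizer $\mathbf p$.

Put $\bar p_i=p_i\mathbf 1\{i\in\mathrm P\}$, so that $\sum_i(1-\bar p_i)\le2\epsilon N$. For admissible $\mathbf a$, Lemma 13 gives
$$\frac1N\sum_i(1-\bar p_i)(\mathbf a\cdot Z_i^\circ)^2\le2\epsilon\cdot\frac V\epsilon+V+\epsilon\le4V .$$
Consequently $\frac1N\sum_i\bar p_i(\mathbf a\cdot Z_i^\circ)^2\ge\mathbf a^\top\Sigma_0\mathbf a-6V$. Comparing with the objective bound,
$$\frac1N\sum_{i\in\mathrm Q}p_i(\mathbf a\cdot Z_i)^2\le8V .$$
Apply Cauchy–Schwarz to the last two displays:
$$\Big|\mathbf a\cdot\Big(\frac1N\sum_ip_iZ_i-\mathbf EZ\Big)\Big|\le\epsilon+\sqrt{8\epsilon V}+\sqrt{8\epsilon V}\le\eta .$$
Finally, $\mathbf EZ=(\mathbf E\Delta_k\psi_k)_k$. Maximize over $\mathbf a$. ∎

### A.2 Proof of Proposition 11

Assume the event of Lemma 14. Consider one round, and let $f'$ and $\mathcal E'$ belong to the next state.

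**Step 1: Directions.** We have $\sum_k\|\mathbf m_k-\mu_k\mathbf u_k\|\le\eta$. The true directions are feasible in step 2 of Algorithm 2, with objective at most $2\eta$. Moreover,
$$\mu_k\|\mathbf u_k-\mathbf w_k\|\le\|\mu_k\mathbf u_k-\mathbf m_k\|+\big\|\mathbf m_k-\|\mathbf m_k\|\mathbf w_k\big\|+\big|\|\mathbf m_k\|-\mu_k\big| ,$$
and the right side sums to at most $4\eta$. In both cases of the normalization, $\|\mathbf u'_k-\mathbf u_k\|\le2\|\mathbf w_k-\mathbf u_k\|$. Hence
$$\sum_k\mu_k\|\mathbf u'_k-\mathbf u_k\|\le8\eta .$$

**Step 2: Profiles.** Let $s_k^\circ\in\mathcal S$ equal the infimum of $s_k$ on each $I_j$. If $\mathbf u_k'=0$, use the constant $s_k(0)$ instead. Put $f_k^\circ=s_k^\circ(\mathbf u'_k\cdot\mathbf x)$. Monotonicity and Lemma 15(i) give
$$D_k:=\mathbf E|f_k^\circ-f_k^*|\le2\mu_k\|\mathbf u'_k-\mathbf u_k\|+1/J,\qquad\sum_kD_k\le16\eta+\epsilon .$$
Let $\eta_k$ be the total error of $(c_{kj})_j$, so that $\sum_k\eta_k\le\eta$. The objective of step 4 at $s_k^\circ$ is at most $\eta_k+D_k$. Both $f'_k$ and $f_k^\circ$ are constant on each slab, so $\mathbf E|f'_k-f_k^\circ|\le2(\eta_k+D_k)$. Altogether,
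$$\mathcal E'\le2\eta+3(16\eta+\epsilon)+8\eta\le61\eta .$$

**Step 3: Linear Convergence.** We have shown that
$$\mathcal E'\le\sqrt{\epsilon'(\epsilon\Lambda^2+\Lambda\mathcal E+\mathcal E^2)},$$
where $\epsilon'=C_2\epsilon\ell^5\ge\epsilon$. If $\epsilon'>1/16$, the proposition follows from $\operatorname{err}\le1\le\Lambda$. Otherwise,
$$\mathcal E'\le\epsilon'\Lambda+\sqrt{\epsilon'\Lambda\mathcal E}+\mathcal E/4\le\mathcal E/2+2\epsilon'\Lambda .$$
Initially $\mathcal E\le2K$, so at termination $\mathcal E\le\epsilon+4\epsilon'\Lambda$. Since $\operatorname{err}(f)\le\mathbf E\|\Delta\|_1\le\mathcal E$, the proposition follows. ∎

### A.3 Proofs of Theorem 7, Corollary 8 and Theorem 9

**Theorem 7.** Apply Proposition 11 with $v=\nu^2$ and $M=1$. ∎

**Corollary 8.** Let $A=1+\sqrt{2\log(K/\epsilon)}$. Some output exceeds $A$ with probability at most $\epsilon$. With probability $0.99$, the data are therefore a $3\epsilon$-corrupted sample of the layer clipped at $A$. We may assume $3\epsilon<1/2$. Divide the labels by $A$, apply Theorem 7, and scale back. Scaling multiplies the error by at most $A$, and clipping adds at most $\epsilon$. ∎

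**Theorem 9.** The indicator in the tail score has mean $\pi_0$ if $a=a^*$, and mean $\pi_1$ otherwise. In the latter case $a^*-a=1-2a$. So the score is unbiased. Gaussian tail estimates give:

- for $r\le\frac14$, $\ \pi_0\le K^{-4r}$ and $\pi_1\gtrsim K^{-r}/\sqrt{\log K}$;
- for $r\ge\frac14$, $\ \pi_0\le K^{-1}$ and $\pi_1\gtrsim K^{-\lambda(r)}/\sqrt{\log K}$.

For large $K$ we thus have $\pi_1\ge2\pi_0$ and $M:=2/(\pi_1-\pi_0)\le K$. Both possible variances $\pi_i(1-\pi_i)/(\pi_1-\pi_0)^2$ lie in $[0,M]$, and $|\zeta|\le M$. Property 6 therefore holds, with $v$ the variance for $i=0$. Finally,
$$\sqrt{Kv}+M\lesssim\frac{\sqrt{K\pi_0}+1}{\pi_1}\lesssim K^{\lambda(r)}\sqrt{\log K}.$$
Apply Proposition 11. The output is $\{0,1\}$-valued, so $\operatorname{err}(f)=\Pr[f(\mathbf x)\ne f^*(\mathbf x)]$. ∎

### A.4 Proof of Proposition 5

We use the estimator of [Yat85]. Let $P_f$ be the clean law of a layer $f$. The formula for the distance between shifted Gaussians gives
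$$\operatorname{err}(f)/3\le\mathrm{TV}(P_f,P_{f^*})\le\mathbf E\|f-f^*\|_1/\nu .$$

Put $n=\lceil3K/(\nu\epsilon)\rceil$. Consider the layers whose directions lie in a $1/n$-net, and whose profiles are constant on $n$ intervals of equal mass with values in $\{0,1/n,\dots,1\}$. There are at most $((3n)^d4^n)^K$ of them. By Lemma 15(i), one of them, $f^\circ$, has $\mathrm{TV}(P_{f^\circ},P_{f^*})\le\epsilon$.

For each pair of these layers, take the set on which the first density exceeds the second. Return the layer $f$ whose largest discrepancy from the data on these sets is smallest. By Hoeffding's inequality and a union bound, the discrepancy of $f^\circ$ is at most $3\epsilon$ with probability $0.99$: approximation, sampling and corruption each contribute $\epsilon$. Hence $\mathrm{TV}(P_f,P_{f^\circ})\le6\epsilon$, and $\operatorname{err}(f)\le21\epsilon$. ∎

## B Proof of Theorem 10

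Put $\omega=\min\{1,\epsilon K^{\lambda-\delta}\}$ and $p=\omega/K$. Define $T$ by $\bar\Phi(T)=p$. For large $K$,
$$\log K\le T^2\le2(C_0+2)\log K,\qquad m\le T^2/2 .$$

In (a), every profile is $\mathbf 1\{z>T\}$. In (b) we use the same profile until Step 5. In (c), every profile is $\frac12(z-T)_+$. In Steps 1–3 we divide the labels by $\nu$, so that the noise is standard, and write $s$ for the rescaled profile. The directions $U=(\mathbf u_1,\dots,\mathbf u_K)$ are independent and uniform on the sphere.

**Step 1: Hiding One Neuron.** Let $P_j$ be the Legendre polynomials. For $z'>T$ define
$$h(z,z')=\frac{\mathbf 1\{|z|\le1\}}{\varphi(z)}\sum_{j=0}^m\big(j+\tfrac12\big)P_j(z)P_j(z').$$
By orthogonality, $\mathbf E_{z\sim\mathcal N(0,1)}[g(z)h(z,z')]=g(z')$ for every polynomial $g$ of degree at most $m$. Since $|P_j|\le1$ on $[-1,1]$ and $|P_j(z')|\le(2z')^j$,
$$|h(z,z')|\le A(z'):=3(m+1)^2(2z')^m .$$
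Using $A(T+t)\le A(T)e^{Tt/2}$ and $p\ge\varphi(T)/(2T)$, we obtain
$$\int_T^\infty A(z')e^{(z'-T)^2/2}\varphi(z')\,dz'=\varphi(T)\int_0^\infty A(T+t)e^{-Tt}\,dt\le4pA(T)\le pK^{\delta/2}.\tag{2}$$
The last inequality uses the choice of $m$. In particular, $\alpha:=\int_T^\infty A\varphi\le\frac12$.

Given $z$, draw $z'$ from the following measure on $(T,\infty)$:
$$(1-\alpha)\mathbf 1\{z>T\}\,\delta_z(dz')+\big(A(z')-(1-\alpha)h(z,z')\big)\varphi(z')\,dz'.\tag{3}$$
Here $\delta_z$ is a point mass. The measure is nonnegative. Its mass is $1$ when $z>T$, and at most $2\alpha\le1$ otherwise. Put any remaining mass at $z'=0$, where $s$ vanishes. The corrupted label is $y=s(z')+\mathcal N(0,1)$.

Let $z$ be standard normal. For $\deg g\le m$ and Borel $B\subseteq(T,\infty)$, the point mass in (3) cancels the term containing $h$, so
$$\mathbf E[g(z)\mathbf 1\{z'\in B\}]=\mathbf E[g(z)]\int_BA\varphi .$$
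Thus $z'$ has density $A\varphi$ on $(T,\infty)$, and $\mathbf E[g(z)\mid z']=\mathbf Eg(z)$. The case $z'=0$ follows by taking complements. Hence also $\mathbf E[g(z)\mid y]=\mathbf Eg(z)$.

Let $1+H(z,y)$ be the density of $(z,y)$ with respect to the product of its marginals. We have shown that $H(\cdot,y)$ has no Hermite component of degree at most $m$. The marginal density of $y$ is at least $\varphi/2$. Jensen's inequality therefore gives, in $L_2$ of the product measure,
$$\|H\|^2\le2\,\mathbf Ee^{s(z')^2}\le2K^2 .\tag{4}$$
The last step uses $s^2\le2\log K$ for thresholds and (2) for the ReLU.

Let $\mathcal D_U$ be the law obtained by corrupting every output in this way, independently given $\mathbf x$, with $z_k=\mathbf u_k\cdot\mathbf x$.

**Step 2: The Cost of the Corruption.** For $\theta\in[1,2]$ put
$$a_\theta=\int_T^\infty e^{(\theta-1)s(z')^2/2}A(z')\varphi(z')\,dz'\ \ge\alpha .$$
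Given $\mathbf x$, both the clean and the corrupted laws of $\mathbf y$ are products. An output with $z_k>T$ is changed with probability at most $\alpha$. On average over $\mathbf x$, these outputs contribute at most $Kp\alpha\le a_\theta$ to the total variation distance.

For an output with $z_k\le T$, the clean law is $\mathcal N(0,1)$. Let $1+W_k$ be the likelihood ratio of the corrupted law. The likelihood ratio of $\mathcal N(s,1)$ has $L_\theta$ norm $e^{(\theta-1)s^2/2}$, and the measure (3) is at most $2A\varphi$. Minkowski's inequality gives $\|W_k\|_\theta\le4a_\theta$. By Lemma 17,
$$\mathrm{TV}(\mathcal D_U,\text{clean law})\le17K^{1/\theta}a_\theta .$$

In (a), take $\theta=\min\{2,r^{-1/2}\}$. Then (2) gives $a_\theta\le pK^{r(\theta-1)+\delta/2}$, and
$$1-1/\theta-r(\theta-1)=\lambda(r).$$
In (b) and (c), take $\theta=2$, so that $a_2\le2pK^{\delta/2}$. In all cases the distance is at most $34\,\omega K^{-\lambda+\delta/2}\le\epsilon/2$, for every $U$.

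**Step 3: Queries Reveal Nothing.** Let $\mathcal D_j$ generate the first $j$ labels as $\mathcal D_U$ does, and draw the others from the marginal of $y$, independently of everything else. Then $\mathcal D_K=\mathcal D_U$, and $\mathcal D_0$ does not depend on $U$.

Fix a query $F$ and $\mathbf u_1,\dots,\mathbf u_{j-1}$. Write $H_{\mathbf u}(\mathbf x,y)=H(\mathbf u\cdot\mathbf x,y)$. Integrating out all labels but the $j$th gives
$$\mathbf E_{\mathcal D_j}F-\mathbf E_{\mathcal D_{j-1}}F=\langle F_j,H_{\mathbf u_j}\rangle,$$
where $|F_j|\le1$ and $F_j$ does not depend on $\mathbf u_j$. The inner product is taken with $\mathbf x$ and $y$ independent.

The Hermite expansion gives $|\langle H_{\mathbf u},H_{\mathbf u'}\rangle|\le|\mathbf u\cdot\mathbf u'|^{m+1}\|H\|^2$. Let $\varsigma(\mathbf u)$ be the sign of $\langle F_j,H_{\mathbf u}\rangle$. Then
$$\mathbf E_{\mathbf u}|\langle F_j,H_{\mathbf u}\rangle|\le\|\mathbf E_{\mathbf u}\,\varsigma(\mathbf u)H_{\mathbf u}\|\le\|H\|\big(\mathbf E|\mathbf u\cdot\mathbf u'|^{m+1}\big)^{1/2}\le\|H\|\Big(\frac{m+1}d\Big)^{(m+1)/4}.$$
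Summing over $j$ and using (4), we get $\mathbf E_U|\mathbf E_{\mathcal D_U}F-\mathbf E_{\mathcal D_0}F|\le d^{-m/5}$ for large $K$.

Let the oracle answer $\mathbf E_{\mathcal D_0}F$ whenever that answer is valid, and $\mathbf E_{\mathcal D_U}F$ otherwise. Let $f_0$ be the output when all answers come from $\mathcal D_0$. It is independent of $U$. Apply Markov's inequality to each query of that run. A union bound shows that the actual output equals $f_0$ except with probability $d^{-m/10}$.

**Step 4: An Uninformed Predictor Fails.** Let $\mathbf u=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. For $\|\mathbf x\|^2\ge d$,
$$\Pr_{\mathbf u}[\mathbf u\cdot\mathbf x>T+1/T]\ge\bar\Phi(T+3/T)-\Pr\big[\|\mathbf g\|>\sqrt d\,(1+T^{-2})\big]\gtrsim p,$$
because the subtracted term is at most $e^{-d/(2T^4)}$.

Take two independent draws $U,U'$. For such an $\mathbf x$, with probability $\gtrsim Kp=\omega$ some $k$ has $\mathbf u_k\cdot\mathbf x>T+1/T$ and $\mathbf u'_k\cdot\mathbf x\le0$. In that output the two layers differ by at least $\beta$, where $\beta=1$ for thresholds and $\beta=1/(2T)$ for the ReLU. Since $\Pr[\|\mathbf x\|^2\ge d]\gtrsim1$, the triangle inequality gives
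$$\mathbf E_U\operatorname{err}(f_0)\gtrsim\beta\omega .$$

Except with probability $Ke^{-\Omega(d)}$, a $K\times d$ Gaussian matrix has spectral norm at most $2.1\sqrt d$ and all row norms at least $0.9\sqrt d$. In that case the layer is $9$-conditioned. This failure probability and $d^{-m/10}$ are both $o(\beta\omega)$. So some $9$-conditioned $U$ gives expected error $\gtrsim\beta\omega$. This proves (a) and (c).

**Step 5: Sigmoids.** Replace $\mathbf 1\{z>T\}$ by $\sigma(K^{C_0+4}(z-T))$, where $\sigma$ is the logistic function. Each output moves by at most $K^{-C_0-4}$ in $L_1$. The clean law and the error therefore move by at most $K^{-C_0-3}$, which is at most $\epsilon/2$ and is $o(\omega)$. The same $\mathcal D_U$ proves (b). ∎

## C Probability Theory

**Lemma 15.** Let $s:\mathbb R\to[0,1]$ be nondecreasing, and let $\mu=\int\varphi\,ds$.

- **(i)** If $\mathbf u$ is a unit vector and $\mathbf u'$ is a unit vector or zero, then $\mathbf E|s(\mathbf u\cdot\mathbf x)-s(\mathbf u'\cdot\mathbf x)|\le2\mu\|\mathbf u-\mathbf u'\|$.
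- **(ii)** If $L\ge2$, $0\le\rho\le1/L$ and $z\sim\mathcal N(0,1)$, then $\mathbf E[s(z+\rho)-s(z-\rho)]\le6\rho\mu+e^{-L^2/8}$.

**Proof.** (i) If $\mathbf u'=0$, the left side is $\int\bar\Phi(|a|)\,ds(a)\le\sqrt{\pi/2}\,\mu$.

Otherwise we use the Maurey–Pisier rotation argument. By approximation, assume $s$ is smooth. Rotate $\mathbf u$ to $\mathbf u'$ at unit speed along an arc $\mathbf u_t$ of length at most $\frac\pi2\|\mathbf u-\mathbf u'\|$. The derivative of $s(\mathbf u_t\cdot\mathbf x)$ is $s'(\mathbf u_t\cdot\mathbf x)\,(\dot{\mathbf u}_t\cdot\mathbf x)$. Its two factors are independent, so its mean absolute value is $\mu\sqrt{2/\pi}$. Integrate over the arc.

(ii) The left side is $\int\Pr[|z-a|\le\rho]\,ds(a)$. The integrand is at most $2e\rho\varphi(a)$ for $|a|\le L$, and at most $e^{-L^2/8}$ otherwise. ∎

The next lemma is a multivariate form of Gebelein's inequality.

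**Lemma 16.** Let each $\mathbf u_k$ be a unit vector or zero, with $\sum_k\mathbf u_k\mathbf u_k^\top\preceq\kappa I$. Let $S=\sum_kB_k(\mathbf u_k\cdot\mathbf x)$, where $0\le B_k\le1$. Then $\mathbf ES^2\le(\mathbf ES)^2+\kappa\,\mathbf ES$.

**Proof.** Terms with $\mathbf u_k=0$ do not affect the variance. The Gram matrix of the other vectors has unit diagonal and norm at most $\kappa$. By the Schur product theorem, its entrywise powers also have norm at most $\kappa$. Writing $b_{kj}$ for the normalized Hermite coefficients of $B_k$,
$$\operatorname{Var}S=\sum_{j\ge1}\sum_{k,l}b_{kj}b_{lj}(\mathbf u_k\cdot\mathbf u_l)^j\le\kappa\sum_k\operatorname{Var}B_k\le\kappa\,\mathbf ES .\qquad∎$$

**Lemma 17.** Let $P=\bigotimes_{k\le n}P_k$ and $P'=\bigotimes_{k\le n}P'_k$ be probability measures with $dP'_k/dP_k=1+W_k$. For $1\le\theta\le2$,
$$\mathrm{TV}(P,P')\le4\Big(\sum_k\mathbf E_P|W_k|^\theta\Big)^{1/\theta}.$$

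**Proof.** Under $P$, the products $Y_k=\prod_{l\le k}(1+W_l)$ form a nonnegative martingale. Let $\tau$ be the first $k$ with $|Y_k-1|\ge1$, or $n$ if there is none. Then
$$\mathrm{TV}(P,P')=\mathbf E(1-Y_n)_+\le\mathbf E|Y_\tau-1| .$$
The $k$th increment of the stopped martingale is at most $2|W_k|$ in absolute value. Apply Jensen's inequality and Lemma 20. ∎

## D Mathematical Tools

**Lemma 18 (Theorem 3.3 in [Pin94]).** Let $\mathbf z_k$ be independent centered random vectors in a Euclidean space. Suppose $\sum_k\mathbf E\|\mathbf z_k\|^j\le\frac{j!}2B^2H^{j-2}$ for all integers $j\ge2$. Then, for $t>0$,
$$\Pr\Big[\Big\|\sum_k\mathbf z_k\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2(B^2+tH)}\Big).$$

**Lemma 19 ([GJ95]; Theorems 2.6.7 and 2.14.1 in [VW96]).** Suppose the functions in a class $\mathcal F$ are computed from $n$ real parameters by at most $t$ arithmetic operations and comparisons. Then their subgraphs have VC dimension $O(nt)$. If also $|g|\le F$ for all $g\in\mathcal F$, then independent, identically distributed samples $X_1,\dots,X_N$ satisfy
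$$\mathbf E\sup_{g\in\mathcal F}\Big|\frac1N\sum_ig(X_i)-\mathbf Eg\Big|\lesssim\sqrt{\frac{nt\,\mathbf EF^2}N}.$$

**Lemma 20 ([BE65]).** If $D_1,\dots,D_n$ are martingale differences and $1\le\theta\le2$, then $\mathbf E|\sum_kD_k|^\theta\le2\sum_k\mathbf E|D_k|^\theta$.
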